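# From Weights to Outputs: A Sharp Injectivity Threshold for Random Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2024) prove that Softmax attention sends distinct queries to distinct weights, and they design a linear attention, InLine, that does the same. The next layer, however, receives only the weighted sum of the values. We study how far injectivity extends to this output, for $N$ tokens, queries ranging over all of $\mathbb R^d$, and values in $\mathbb R^m$.

Our main result is an exact threshold for independent standard Gaussian keys and values, with $d^{1+\varepsilon}\le N\le d^{1/\varepsilon}$ for any fixed $\varepsilon>0$. If $m\ge 2d+1$, the Softmax output is almost surely injective. If $m\le 2d$, then with probability tending to one as $d\to\infty$, two queries that attend to essentially disjoint tokens have exactly the same output.

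At the usual width $m=d$ we prove two further results. Up to its features and baseline weights, InLine is the only continuous attention whose output is injective for almost all values. And if Softmax can focus on local windows covering the tokens, then for keys and values in general position, a random assignment of the values is injective only with exponentially small probability.

## 1 Introduction

Softmax attention [1] usually outperforms linear attention [2], at a higher cost. Han et al. [3] propose injectivity as one reason. Under rank conditions on the keys, Softmax weights determine the query. The weights of normalized linear attention with a continuous feature map $\mathbb R^d\to\mathbb R^d$ do not. Normalizing by subtraction restores injectivity and gives their InLine attention.

The harm they attribute to equal weights is that two different queries then receive the same output, which they call semantic confusion. But a head compresses its $N$ weights into $m$ numbers, so unequal weights can also give equal outputs. This raises the question of whether the guarantees of [3] can be strengthened from weights to outputs.

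For InLine they can, already at $m=d$. For Softmax, the classical dimension count gives injectivity for generic values once $m\ge 2d+1$. One might hope that a random head needs much less, because Softmax weights form a bounded surface that a random projection could easily embed. We show that not even one coordinate can be saved.

Our contributions are as follows. **(1) An exact threshold.** For Gaussian heads with polynomial context length at least $d^{1+\varepsilon}$, the probability of output injectivity jumps from $o(1)$ at $m=2d$ to $1$ at $m=2d+1$. **(2) A characterization of InLine.** At $m=d$, a continuous attention is output-injective for almost all values exactly when it has the InLine form, with free features and baseline. **(3) Local modeling causes confusion.** At $m=d$, we give a non-asymptotic bound for Softmax with fixed keys that can focus on local windows and randomly permuted values, both in general position.

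## 2 Related Works

**Identifiability of attention.** Brunner et al. [4] observe that long contexts admit different weights with the same output. Bhardwaj et al. [5] refine this by accounting for the rank of the score matrix. We require both weight vectors to be produced by queries against the same keys.

**Injectivity of exponential maps.** Up to reparametrization, the Softmax output is a toric patch. For $m=d$, Craciun, García-Puente and Sottile [6] characterize injectivity for *all* additive score biases by the signs of certain determinants; see also [7]. When their condition fails, it gives a collision for some bias. Here the bias is fixed at zero. Proposition 3 uses their determinant expansion.

**Generic and random embeddings.** The sufficiency of $2d+1$ coordinates is Whitney's projection argument [8], applied to neural networks in [9]. The converse in Proposition 2 uses tangent spaces in the manner of Terracini's lemma and Draisma's degenerations [10], and it yields only a positive failure probability. Xie [11] recently determined the injectivity threshold of a Gaussian ReLU layer, where the obstruction is a shortage of active neurons. Newman and Pavelka [12] use Radon partitions to obstruct linear embeddings of random complexes. We know of no earlier high-probability threshold for the output of a Softmax head.

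**Probabilistic tools.** We use Wendel's sign symmetry [13], a variant of the variance-drop inequality [14], and the fragmentation method [15, 16, 17]. Our Lemma 5 follows the counting in [17, 18], with a spread that depends on set size as in [19].

## 3 Preliminaries

**Attention formulation.** Let $K\in\mathbb R^{N\times d}$ and $V\in\mathbb R^{N\times m}$ have rows $k_j$ and $v_j$, with $N\ge d+1$. The Softmax weights and output are

$$S_K(q)_j=\frac{e^{\langle q,k_j\rangle}}{\sum_i e^{\langle q,k_i\rangle}},\qquad O_{K,V}(q)=V^\top S_K(q),\qquad q\in\mathbb R^d .$$

Any temperature is absorbed into $q$. The InLine weights of [3] are

$$\mathrm{InL}_K(q)=\tfrac1N\mathbf 1+\big(I_N-\tfrac1N\mathbf 1\mathbf 1^\top\big)\phi(K)\phi(q).$$

**Output injectivity.** A *collision* is a pair of distinct queries with the same output. Points of $\mathbb R^d$ are in *general position* if every $d+1$ of them are affinely independent. For such keys $S_K$ is injective [3, Proposition 1], since it determines $Kq$ up to a multiple of $\mathbf 1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

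## 4 Analysing the Gap between Weights and Outputs

Complete proofs are in Appendix A.

### 4.1 Injectivity of the Output Function

By invariance of domain, no continuous attention is output-injective when $m<d$. We first find all those that attain $m=d$ for generic values.

**Proposition 1** (Only the InLine form works at $m=d$). *Let $U\subseteq\mathbb R^d$ be nonempty, open and connected. Let $A:U\to\mathbb R^N$ be continuous with $\mathbf 1^\top A=1$. Then $V^\top A$ is injective for almost every $V\in\mathbb R^{N\times d}$ if and only if*

$$A(q)=b+B\phi(q),$$

*where $\phi:U\to\mathbb R^d$ is continuous and injective, $\operatorname{rank}B=d$, $\mathbf 1^\top B=0$ and $\mathbf 1^\top b=1$.*

This is InLine with the rows of $B$ as key features and $b$ in place of $\mathbf 1/N$. The proposition allows $A$ to depend on the keys in any way. Softmax needs wider values.

**Proposition 2** (Value width for Softmax). *Let the keys be in general position. Then $O_{K,V}$ is injective for almost every $V\in\mathbb R^{N\times m}$ if and only if $m\ge\min\{2d+1,N-1\}$.*

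### 4.2 Local Modeling and Confusion

The second property emphasized in [3] is local modeling. For Softmax at $m=d$, it works against output injectivity. Call a set of $d+1$ tokens a *top set* if it holds the $d+1$ highest scores for some query whose $N$ scores are distinct.

**Proposition 3** (Local modeling causes confusion). *Let $m=d\ge2$ and let the keys be in general position. Suppose the tokens are covered by $\alpha$ windows, each contained in some top set. Assign any $N$ values in general position to the tokens by a uniformly random permutation. Then*

$$\Pr[O_{K,V}\text{ is injective}]\le 2^{-(N-\alpha-d-1)/2}.$$

The bound also covers i.i.d. values with a density. For the shape of DeiT-T we have $N=197$ and $d=64$. Twenty-five $3\times3$ windows and the class token give $\alpha=26$, so under the hypotheses the bound is $2^{-53}$.

## 5 Study of Random Heads

Proposition 2 leaves open whether collisions are typical or merely possible for $d<m\le 2d$. Our main result answers this for Gaussian heads.

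**Proposition 4** (Exact threshold). *Fix $\varepsilon>0$ and let $d\to\infty$ with $d^{1+\varepsilon}\le N\le d^{1/\varepsilon}$. Let all entries of $K$ and $V$ be independent standard Gaussians.*

1. *If $m\ge2d+1$, then $O_{K,V}$ is almost surely injective.*
2. *If $m\le2d$, then with probability $1-o(1)$ there are queries $q_+,q_-$ with $O_{K,V}(q_+)=O_{K,V}(q_-)$. Their weight vectors put mass at least $1-1/N$ on two disjoint sets of $d+1$ tokens, respectively.*

The exponent $1+\varepsilon$ cannot be lowered to $1$. For $N\le2d+1$, Proposition 2 gives injectivity at $m=2d$.

**Idea of the proof.** At $m=2d$, a collision solves $2d$ equations in $2d$ unknowns, so no dimension can be wasted. A large query can realize prescribed weights on the $d$ vertices of a facet of the key polytope. It can also weight one more key, if that key is unusually close to the facet. Two such groups supply $2d+2$ values in $\mathbb R^{2d}$, and these have an affine dependence. If its signs separate the groups, it gives two weight vectors with the same output.

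For a given pair of groups this event is exponentially unlikely. However, flipping the signs of the values preserves their law, and often some sign pattern works. We find many such patterns and show that their supports are well spread. It follows that random signs contain one of them with high probability.

## 6 Conclusion

The two injectivity guarantees of [3] behave differently once values are included. For generic values, InLine's guarantee extends to outputs at the smallest possible width, and this characterizes its form. For Gaussian heads in the range of Proposition 4, the Softmax guarantee extends exactly when $m\ge2d+1$.

# Appendix

## A Mathematical Proof

### A.1 Proof of Proposition 1

If $A=b+B\phi$ as stated, then $V^\top B$ is invertible for almost every $V$, so $V^\top A$ is injective.

For the converse, Fubini's theorem gives a matrix $V_0$ with two properties. First, $\phi=V_0^\top A$ is injective. Second, for each $j$ and almost every $w\in\mathbb R^d$, the map $\phi-A_jw$ is injective; this map results from subtracting $w$ from the $j$-th value. By invariance of domain, $\phi$ is a homeomorphism onto an open connected set $D$. Put $f=A_j\circ\phi^{-1}$.

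Fix an open ball in $D$ and a unit vector $u$. Consider the slopes $(f(x+tu)-f(x))/t$ with $t>0$ and both points in the ball. They form an interval, since the admissible pairs $(x,t)$ form a convex set. If $s\ne0$ is such a slope, then $x\mapsto x-f(x)w$ is not injective for $w=u/s$.

For almost every $u$, the exceptional $w$ on the line $\mathbb Ru$ form a null set, so the interval is a single point. By continuity, $f$ is affine along every segment in the ball. It is therefore affine on the ball, and hence on $D$.

Thus $A=b+B\phi$. The identities $V_0^\top(b+Bx)=x$ and $\mathbf 1^\top(b+Bx)=1$ on $D$ give the remaining conditions. ∎

### A.2 Proof of Proposition 2

If $m\ge N-1$, then $[V,\mathbf 1]$ has rank $N$ for almost every $V$, and the output determines the weights. If $m\ge2d+1$, the triples $(p,q,V)$ with $p\ne q$ and $V^\top(S_K(p)-S_K(q))=0$ form a manifold of dimension $2d+Nm-m<Nm$. Its projection to $V$ is a null set.

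Now let $m\le\min\{2d,N-2\}$. Choose $u$ with distinct scores, and put $a=S_K(\beta u)$ and $a'=S_K(-\beta u)$. Let $T,T'$ be the images of the derivative of $S_K$ at $\beta u,-\beta u$. Let $C$ be the column space of $[K,\mathbf 1]$. Then $\mathbb Ra+T=\operatorname{diag}(a)C$.

Let $I$ be the top set of $u$. For $i\in I$, choose $c^{(i)}\in C$ that agrees on $I$ with the coordinate vector $e_i$. Then $\operatorname{diag}(a)c^{(i)}/a_i\to e_i$ as $\beta\to\infty$. The same holds for $a'$ and the top set of $-u$. So for large $\beta$,

$$\dim(\mathbb Ra+\mathbb Ra'+T+T')\ge\min\{2d+2,N\}\ge m+2 .$$

The intersection of this space with $\mathbf 1^\perp$ is $E=\mathbb R(a-a')+T+T'$, so $\dim E\ge m+1$. Choose $V$ with $V^\top(a-a')=0$ and $V^\top E=\mathbb R^m$. Then $(\beta u,-\beta u)$ is a zero of $O_{K,V}(p)-O_{K,V}(q)$ with surjective derivative. By the implicit function theorem, a collision persists for all nearby $V$. ∎

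### A.3 Proof of Proposition 3

Write $s=S_K(q)$. A Schur complement and the Cauchy–Binet formula give

$$\det DO_{K,V}(q)=\det\big([V,\mathbf 1]^\top\operatorname{diag}(s)[K,\mathbf 1]\big)=\sum_{|I|=d+1}\det[V_I,\mathbf 1]\det[K_I,\mathbf 1]\prod_{i\in I}s_i .$$

Let $\chi(I)\in\{\pm1\}$ be the sign of the coefficient indexed by $I$. If $I$ is the top set of $u$, its term dominates at $q=\beta u$ for large $\beta$. An injective smooth map $\mathbb R^d\to\mathbb R^d$ has constant local degree, so its Jacobian cannot take both signs. Injectivity therefore forces $\chi$ to be constant on top sets.

Any two top sets are joined by a chain of top sets that changes at most one token per step. To see this, move the query across the distinct hyperplanes $(k_i-k_j)^\perp$ one at a time. Keys tied at a crossing are collinear, so ties occur only in pairs.

Start from any top set $I_0$. Suppose $I_0,\dots,I_{r-1}$ have been chosen and some top set has at least two tokens outside their union. The chain from $I_0$ then contains a top set with exactly two, which we take as $I_r$. When the process stops, at $I_t$, each window has at most one token outside the union. Hence $d+1+2t\ge N-\alpha$.

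Swapping the values of the two new tokens of $I_r$ preserves the law of $V$. It flips $\chi(I_r)$ and fixes all earlier signs. Thus all $t+1$ signs agree with probability $2^{-t}$. ∎

### A.4 Proof of Proposition 4

Part 1 follows from Proposition 2. For part 2 we may take $m=2d$, since deleting columns of $V$ preserves collisions. Throughout, $d$ is large and

$$L=\ln N,\quad h=\sqrt{2\ln(N/d)},\quad \tau=h-h^{5/6},\quad \ell=2d+2,\quad \kappa=e^{-L^2}.$$

The quantities $h^2$, $L$ and $\ln d$ have the same order, so $e^{O(h)}=N^{o(1)}$. Implied constants may depend on $\varepsilon$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\theta$ be an independent uniform unit vector. Put

$$H_\theta=\{k:\ |\langle\theta,k\rangle|\ge\tau,\ |k|\le5\sqrt d\}.$$

We use the standard spherical cap bound. If $|x|\le R$ and $R\ge\tau$, then

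$$\Pr_\theta[\langle\theta,x\rangle\ge\tau]\le(1-\tau^2/R^2)^{(d-1)/2}\le(1-\tau^2/R^2)^{d/3}.\tag{1}$$

**Certificates.** A *certificate for $\theta$* consists of disjoint $(d+1)$-sets $I_\pm=F_\pm\cup\{j_\pm\}$ with $|F_\pm|=d$, together with signs $\sigma\in\{\pm1\}^I$ on $I=I_+\cup I_-$. It must satisfy five conditions.

**(C1)** The keys of $F_\pm$ lie in $H_\theta$ and affinely span a hyperplane $\{g_\pm=0\}$, where $g_\pm(k)=h_\pm-\langle n_\pm,k\rangle$ and

$$|n_\pm|=1,\qquad h-1\le h_\pm\le h+4,\qquad |n_\pm\mp\theta|\le h^{-1/3}.$$

Moreover, $g_\pm\ge1$ on the keys of $F_\mp$.

**(C2)** The $\ell\times(\ell-1)$ matrix $M$ with rows $(\sigma_iv_i,1)$, $i\in I$, has least singular value at least $\kappa$. A unit vector $z$ with $M^\top z=0$ is positive on $I_+$ and negative on $I_-$. Its entries and their pairwise differences have absolute value at least $\kappa$. Each of $I_\pm$ has at least $d/9$ *heavy* indices, with $|z_i|\ge\ell^{-1/2}$, and at least $d/9$ *light* indices, with $|z_i|\le\ell^{-1/2}/3$.

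The remaining conditions apply to each side, and we drop the subscript $\pm$ where possible. For $x\in\mathbb R^F$, let $\Lambda x\in n^\perp$ be the unique vector for which $\langle\Lambda x,k_i\rangle-x_i$ is constant over $i\in F$. The map $\Lambda$ is linear with kernel $\mathbb R\mathbf 1$. Put

$$y=(\ln|z_i|)_{i\in F},\qquad u=\Lambda y/|\Lambda y|,\qquad w=e^{h_\pm^2/2}/N=d^{-1+o(1)}.$$

**(C3)** The index $j_\pm$ is light, and $|\Lambda y|\ge\kappa^2\|\Lambda\|$.

**(C4)** The key $k_*=k_{j_\pm}$ lies in $H_\theta$, with $0<g(k_*)\le w/L^3$ and $\langle u,k_*\rangle\ge7\sqrt h$.

**(C5)** Every $j\notin I_\pm$ satisfies $g(k_j)\ge w\max\{1,\langle u,k_j\rangle/L\}$.

Given (C1), let $X$ be the set of $k$ such that $|k|>5\sqrt d$, or $|\langle n_\pm\mp\theta,k\rangle|>h^{5/6}-2$ on some side. Its measure $\gamma(X)\le\exp(-\Omega(h^{7/3}))$ is negligible. The definitions give two facts.

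**(F1)** A key with $g(k)\ge1$ and $|k|\le5\sqrt d$ satisfies the inequality in (C5).

**(F2)** If $k\notin X$ and $g_\pm(k)<1$, then $\pm\langle\theta,k\rangle\ge\tau$.

**Lemma 1** (The key polytope). *Each of the following holds with probability $1-o(1)$.*

*(a) $\|V\|\le N$, and for $1\le s\le\ell$, every signed average $\frac1s\sum\pm k_j$ of $s$ distinct keys has norm at most $R_s=h+4\sqrt{d/s}$. Call this event $\mathcal G$. It implies $|k_j|\le5\sqrt d$ for all $j$.*

*(b) The origin is interior to the convex hull of the keys, and the facets $F_\pm$ met by the rays through $\pm\theta$ satisfy (C1).*

*Proof.* (a) The bound on $V$ follows from $\mathbb E\|V\|^2\le2dN=o(N^2)$. There are at most $(2eN/s)^s$ signed averages of size $s$, each with law $\mathcal N(0,I_d/s)$. By Gaussian concentration, except with probability $e^{-d/2}$ they all have norm at most

$$2\sqrt{d/s}+\sqrt{2\ln(2eN/s)}\le R_s .$$

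Here we used $\ln(2ed/s)\le2d/s$. Now sum over $s$.

(b) Let $\Phi$ be the normal distribution function. The expected number of facets whose signed height along the outer normal is at most $h-1$ is bounded by $2\binom Nd\Phi(h-1)^{N-d}$. This is $o(1)$, because $1-\Phi(h-1)=\Omega(de^h/(Nh))$ and $e^h/h\gg L$. So we may assume that all heights are at least $h-1$. On $\mathcal G$ they are at most $R_d=h+4$.

Let $r\theta$ be the point where the positive ray meets the boundary. Given $K$ and $F_+$, its density on the facet is proportional to $|x|^{-d}$. This decreases in $|x|$, so the conditional mean of $r^2$ is at most the mean of $|x|^2$ under the uniform law on the facet. That mean is

$$\frac{|\sum_{F_+}k_i|^2+\sum_{F_+}|k_i|^2}{d(d+1)}\le(h+4)^2+25 .$$

Write $n_+$ as a positive multiple of $\theta+b$ with $b\perp\theta$. Then $|b|^2=r^2/h_+^2-1$ has conditional mean $O(1/h)$. With probability $1-o(1)$, therefore, $|n_+-\theta|\le|b|\le h^{-1/3}$.

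Now fix $\theta$. The ray almost surely meets the relative interior of its facet. So $b$ is the unique minimizer on $\theta^\perp$ of $\Psi(b')=\max_j\langle\theta+b',k_j\rangle$, and the minimum is $r\ge h-1$.

Let $\Psi_0$ be the same maximum over the keys with $\langle\theta,k_j\rangle\ge\tau$. Such keys exist because $\Psi(0)\ge r$. Let $b_0$ be the least-norm minimizer of $\Psi_0$ on the ball $|b'|\le h^{-1/3}$ in $\theta^\perp$. Condition on these keys and on all $\langle\theta,k_j\rangle$. This fixes $b_0$, while the other keys still have standard Gaussian components in $\theta^\perp$. Up to negligible probability, they all satisfy $\langle\theta+b_0,k_j\rangle\le h-2$. Since $\Psi(b_0)\ge r>h-2$, we obtain

$$\Psi(b_0)=\Psi_0(b_0)\le\Psi_0(b)\le\Psi(b).$$

Hence $b_0=b$, and every key with $\langle\theta,k_j\rangle<\tau$ has $g_+(k_j)\ge1$. The same argument for $-\theta$ completes (C1). ∎

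**Lemma 2** (A certificate gives an exact collision). *Assume $\mathcal G$. If $\sigma'\in\{\pm1\}^N$ extends the signs of a certificate, then the head $(K,\operatorname{diag}(\sigma')V)$ has a collision as in Proposition 4.*

*Proof.* Work on one side. Let $c$ be the average of its heavy keys, all of which belong to $F$. Then $|c|\le h+12$ and $\langle n,c\rangle\ge h-1$. Since $u\perp n$, we get $|\langle u,c\rangle|\le6\sqrt h$.

Take $z'\in\mathbb R^I$ with $|z'-z|\le\kappa^5$, and put $y'=(\ln|z'_i|)_{i\in F}$. Then $|y'-y|\le2\kappa^4$. Write $\rho=|\Lambda y|$ and $\Lambda y'=\rho u'$. By (C3), $|u'-u|\le2\kappa^2$.

Let $\bar y'$ be the average of $y'$ over the heavy indices. For every $\beta$, the affine function

$$\psi(k)=\bar y'+\rho\langle u',k-c\rangle-\beta g(k)$$

satisfies $\psi(k_i)=\ln|z_i'|$ on $F$. Choose $\beta$ so that this also holds at $j_\pm$. By (C3) and (C4),

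$$\beta g(k_*)\ge\ln3-o(1)+\rho\big(\sqrt h-o(1)\big)\ge1+\rho .$$

Hence $\beta\ge(1+\rho)L^3/w$. For $j\notin I_\pm$, put $t=\max\{1,\langle u,k_j\rangle/L\}$. Then (C5) gives

$$\psi(k_j)\le1+2\rho Lt-(1+\rho)L^3t\le1-L^3 .$$

The vector $a^\pm=(e^{\psi_\pm(k_j)})_{j\le N}$ is a positive multiple of $S_K(\nabla\psi_\pm)$ and depends continuously on $z'$. Extending $z'$ by zeros, we have

$$a^+-a^-=z'+\delta(z'),\qquad|\delta(z')|\le6Ne^{-L^3}.$$

Let $\widetilde M=[\operatorname{diag}(\sigma')V,\mathbf 1]$, so that $\|\widetilde M\|\le2N$. The continuous map

$$z'\longmapsto z-M(M^\top M)^{-1}\widetilde M^\top\delta(z')$$

sends the ball $|z'-z|\le\kappa^5$ into itself, since $12N^2\kappa^{-1}e^{-L^3}\le\kappa^5$. By Brouwer's theorem it has a fixed point, and there $\widetilde M^\top(a^+-a^-)=0$.

Thus $a^+$ and $a^-$ have equal total mass and equal weighted sums of values. The queries $q_\pm=\nabla\psi_\pm$ therefore have equal outputs. Each $a^\pm$ has mass at least $1/3$ on $I_\pm$ and at most $3Ne^{-L^3}$ elsewhere, which gives the claimed concentration. ∎

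**Lemma 3** (Certificates are not rare). *With probability at least $N^{-o(1)}$ over $(K,V,\theta)$, there is a certificate for $\theta$.*

*Proof.* Condition on $\theta$, on the facets $F_\pm$ of Lemma 1, and on their keys, assuming (C1). The other keys are then independent, each with law $\gamma$ conditioned on $\{g_+>0,\ g_->0\}$. This set has measure $1-o(1)$. Fix two further indices $j_+,j_-$. We first show that, with probability at least $10^{-3}$ over $V_I$, some $\sigma$ satisfies (C2) and (C3).

*The sign pattern.* The kernel of $V_I^\top$ has the law of the span of two independent Gaussian vectors in $\mathbb R^I$. With probability $1/2$, the function

$$x\longmapsto\sum_{I_+}|x_i|-\sum_{I_-}|x_i|$$

has opposite signs at these two vectors. It then vanishes at some unit vector $x$ in the kernel. Put $z_i=\pm|x_i|$ on $I_\pm$, and choose $\sigma$ with $\sigma_iz_i=x_i$. Then $M^\top z=0$. Almost surely, for every $\sigma$, this null vector is unique up to sign and has no zero entry. So with probability at least $1/2$, some $\sigma$ gives the sign pattern in (C2).

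*The bounds in (C2).* For fixed $\sigma$, let $\mathcal B$ be the event that one of these bounds fails, with $I_\pm$ replaced by the sets of positive and negative entries of $z$. Its probability is negligible, for the following reasons.

- Up to sign, $z$ has the law of $(\xi-\bar\xi\mathbf 1)/|\xi-\bar\xi\mathbf 1|$, where $\xi$ is standard Gaussian and $\bar\xi$ is its average entry. Gaussian anti-concentration handles the entries and their differences.
- Chernoff bounds handle the heavy and light counts, since $\Pr[\xi_1>1.1]$ and $\Pr[0.02<\xi_1<0.3]$ both exceed $1/10$.
- The least singular value is at least $\ell^{-1/2}$ times the smallest distance from a column to the span of the others. That distance has the law of $|(\xi_1,\xi_2)|$ for a Gaussian column, and of $\sqrt\ell\,|(\xi_1,\xi_2)|/|\xi|$ for the column $\mathbf 1$.

The event $\mathcal B$ is invariant under row permutations, so on it all balanced sign partitions are equally likely. The probability that some $\sigma$ gives both the partition $\{I_+,I_-\}$ and $\mathcal B$ is therefore at most

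$$2^{\ell+1}\binom{\ell}{\ell/2}^{-1}\Pr[\mathcal B]\le2\ell\Pr[\mathcal B]=o(1).$$

Thus some $\sigma$ satisfies (C2) with probability at least $1/2-o(1)$.

*Condition (C3).* Permute the values uniformly and independently within $I_+$ and $I_-$, carrying $\sigma$ and $z$ along. This preserves (C2) and the law of $V_I$. On each side, $j_\pm$ becomes light with probability at least $1/10$.

Let $f$ be a unit top right singular vector of $\Lambda$. Since $f\perp\mathbf 1$, two of its coordinates differ by at least $d^{-1/2}$. The coordinates of $y$ differ pairwise by at least $\kappa$. Swapping the two corresponding values therefore changes $\langle f,y\rangle$ by at least $\kappa d^{-1/2}$. So with conditional probability at least $1/2$,

$$|\Lambda y|\ge\|\Lambda\|\,|\langle f,y\rangle|\ge\kappa^2\|\Lambda\|.$$

Altogether, the probability is at least $(1/2-o(1))/400\ge10^{-3}$.

*The remaining keys.* Fix such $V_I$ and $\sigma$, which determine $u_\pm$. Since $hw\to0$, uniformly for $0<t\le1$ we have

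$$\gamma\{0<g<tw\}=(1+o(1))\frac{t}{\sqrt{2\pi}\,N}.$$

Also, $g(k)$ and $\langle u,k\rangle$ are independent under $\gamma$. So the points outside $X$ that satisfy the inequalities in (C4) have measure $N^{-1-o(1)}$. By (F2), they lie in $H_\theta$ and have $g_\mp\ge1$. By (F1), they satisfy (C5) on the opposite side, as do the keys of $F_\pm$.

Any key outside $I$ can violate (C5) only if $g<w$ or $\langle u,k\rangle>L$ on some side. This has probability at most $1/N$, so all these keys pass with probability at least $1/e$.

The pair $(j_+,j_-)$ thus yields a certificate with probability at least $N^{-2-o(1)}$. These events are disjoint for different pairs, because $j_\pm$ is the only index with $0<g_\pm<w_\pm$. Summing over the $(1-o(1))N^2$ pairs proves the lemma. ∎

**Lemma 4** (Almost every head has many certificates). *With probability $1-o(1)$ over $(K,V)$, the set $\Theta$ of directions that have a certificate has spherical measure at least $N^{-o(1)}$.*

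*Proof.* Define a *local certificate* by requiring (C5) only for keys in $H_\theta$. Let $f_\theta$ indicate that one exists, and put $Y=\mathbb E_\theta f_\theta$. Lemma 3 gives $\mathbb EY\ge N^{-o(1)}$.

Mask each token $(k_j,v_j)$ with $k_j\notin H_\theta$ by replacing it with a fixed symbol. Then $f_\theta$ is a function of the masked sequence. By (1), every $k$ satisfies

$$\Pr_\theta[k\in H_\theta]\le\eta:=2e^{-\tau^2/75}=N^{-\Omega(1)}.$$

Rotation invariance also gives $\gamma(H_\theta)\le\eta$.

Let $P_\theta$ be conditional expectation given the masked version of a single token. For a mean-zero function $\varphi$ of one token, Cauchy–Schwarz gives

$$\|P_\theta\varphi\|_2^2=\mathbb E[\varphi^2;k\in H_\theta]+\frac{\mathbb E[\varphi;k\in H_\theta]^2}{1-\gamma(H_\theta)}\le2\,\mathbb E[\varphi^2;k\in H_\theta].$$

Hence $\mathbb E_\theta\|P_\theta\varphi\|_2^2\le2\eta\|\varphi\|_2^2$.

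The orthogonal projection $\Pi_\theta=P_\theta^{\otimes N}$ preserves each summand of the Hoeffding decomposition. A function in a nonconstant summand has mean zero in some token. Apply the last bound in that token and contractivity in the others. This gives $\mathbb E_\theta\|\Pi_\theta G\|_2^2\le2\eta\|G\|_2^2$ for every mean-zero $G$. For $G=Y-\mathbb EY$,

$$\|G\|_2^2=\mathbb E_\theta\langle f_\theta,\Pi_\theta G\rangle\le\sqrt{2\eta\,\mathbb EY}\,\|G\|_2 .$$

Thus $\operatorname{Var}Y\le2\eta\,\mathbb EY$, and Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with probability $1-o(1)$.

Finally, condition on $\theta$ and the masked sequence, and choose a local certificate if there is one. This fixes $X$. The hidden keys have law $\gamma$ conditioned on $H_\theta^c$, so they all avoid $X$ except with negligible probability. They then satisfy (C5), by (F2) and (F1). The difference between $Y$ and the measure of $\Theta$ therefore has negligible mean, and Markov's inequality finishes the proof. ∎

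**Lemma 5** (Random signs contain a spread pattern). *Let $\mu$ be a measure of total mass $\mu_0>0$ on a family of patterns $(I,\sigma)$, where $I\subseteq\{1,\dots,N\}$, $|I|\le\ell$ and $\sigma\in\{\pm1\}^I$. Suppose that $\mu\{I\supseteq T\}\le\lambda_{|T|}$ whenever $1\le|T|\le\ell$. Then a uniform sign vector extends none of the patterns with probability at most*

$$\frac1{\mu_0}\sum_{s=1}^{\ell}\big(16\log_2^2(2\ell/s)\big)^s\lambda_s .\tag{2}$$

*Proof.* We first reduce to patterns whose signs are all positive. Fix every coordinate except $j$. Consider the patterns that are matched off $j$. Let $A$, $B$ and $C$ indicate that one of them requires $+$ at $j$, requires $-$ at $j$, or does not use $j$, respectively. Then

$$(A\vee C)+(B\vee C)\ge(A\vee B\vee C)+C .$$

So changing all requirements at $j$ to $+$ cannot increase the success probability. Do this for every $j$. It now suffices to bound the probability that a random set of density $1/2$ contains no member of the family $\mathcal H_0$ of supports.

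For $i=0,\dots,\lfloor\log_2\ell\rfloor$, draw independent random sets $W_i$ of density $p_i=1/(4(i+1)^2)$. Their union has density below $1/2$. Take the inclusion-minimal members of $\{S\setminus W_i:S\in\mathcal H_i\}$. Put those of size greater than $\ell2^{-i-1}$ into $\mathcal U_i$, and the rest into $\mathcal H_{i+1}$.

The final family is either $\{\varnothing\}$ or empty. In the first case, $\bigcup W_i$ contains a support. In the second, every support contains a member of some $\mathcal U_i$, so

$$\mu_0\le\sum_i\sum_{T\in\mathcal U_i}\lambda_{|T|}.\tag{3}$$

Condition on $\mathcal H_i$. Consider an outcome $W$ of $W_i$ and a resulting $T\in\mathcal U_i$ of size $s$. The set $Z=W\cup T$ contains a member of $\mathcal H_i$. Let $S_Z$ be the first such member in a fixed order. Then $S_Z\setminus W\subseteq T$, and minimality gives equality, so $T\subseteq S_Z$. Since $|S_Z|\le\ell2^{-i}<2s$, each $Z$ allows at most $4^s$ choices of $T$.

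The pair $(Z,T)$ determines $W$, and $\Pr[W_i=W]\le p_i^{-s}\Pr[W_i=Z]$. Hence $\mathcal U_i$ has at most $(4/p_i)^s$ members of size $s$ in expectation. Each size $s$ belongs to a single round, and that round has $i+1\le\log_2(2\ell/s)$. Markov's inequality applied to (3) gives (2). ∎

**Completion of the proof.** Fix $(K,V)$ satisfying $\mathcal G$ and the conclusion of Lemma 4. Assign to each $\theta\in\Theta$ its first certificate in a fixed order. Let $\mu$ be the resulting image of spherical measure on the patterns $(I,\sigma)$. Its mass is $\mu_0\ge N^{-o(1)}$.

If $T\subseteq I$ and $|T|=s$, then all keys of $T$ lie in $H_\theta$. So one of their $2^s$ signed averages has inner product at least $\tau$ with $\theta$. By (1), we may take

$$\lambda_s=2^s(1-\tau^2/R_s^2)^{d/3}.$$

Write $x=d/s\ge1/3$. The $s$-th term of the sum in (2) is at most $\zeta(x)^s$, where

$$\zeta(x)=32\log_2^2(6x)\left(1-\frac{\tau^2}{(h+4\sqrt x)^2}\right)^{x/3}.$$

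There are three ranges.

- If $x\le h$, the bracket is uniformly $o(1)$, so $\zeta(x)\le1/2$.
- If $h\le x\le h^2$, then $\zeta(x)\le32\log_2^2(6x)\,e^{-x/90}\le1/2$.
- If $x\ge h^2$, then $\zeta(x)\le32\log_2^2(6d)\,e^{-\tau^2/75}=N^{-\Omega(1)}$.

In the first two ranges $s\ge d/h^2$. The sum is therefore at most $2^{1-d/h^2}+N^{-\Omega(1)}$, which is $o(\mu_0)$.

By Lemma 5, a uniform $\sigma'\in\{\pm1\}^N$ extends a certificate with probability $1-o(1)$. By Lemma 2, the head $(K,\operatorname{diag}(\sigma')V)$ then has the required collision. This head has the same law as $(K,V)$, which proves Proposition 4. ∎

## B Limitations

The results concern one head with its keys and values held fixed. They do not cover residual connections or combinations of heads, and they make no claim about accuracy. Propositions 2–4 allow queries of any norm, and the collisions we construct use large ones. Some assumption on the values is necessary, since $V=K$ gives an injective output by Birch's theorem (see [6]).

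Proposition 4 is asymptotic and gives no useful numerical bound at practical head sizes. It leaves open the range $2d+2\le N\le d^{1+o(1)}$, as well as superpolynomial $N$.
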